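# Offline-to-online hyperparameter transfer at the scale of the regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Suggala showed that the hyperparameters of a stochastic bandit algorithm can be learned from $N$ offline tasks. Their bound on the excess cumulative regret at horizon $T$ scales as $T/\sqrt N$, so it improves on the guarantee of an untuned algorithm only once $N$ is of order $T$. We determine the optimal rate. For $n$ arms and a family of $2^J$ algorithms it is $\sqrt{nTJ/N}$ up to logarithmic factors, throughout the range in which this quantity falls from $\sqrt{nT}$ to order $n$. The rate cannot be reached by selecting a hyperparameter: every rule that selects the exploration parameter of UCB has excess regret $\Omega(\sqrt{nT})$ until it sees $\Omega(\sqrt{T/n})$ tasks. We reach it by running the tuned algorithm inside a randomized guard, which gives any algorithm a small variance at almost no cost in expected regret. The result holds for every task distribution, extends to every stationary problem with a high-probability regret bound, and degrades optimally under distribution shift. For UCB, polylogarithmically many tasks bring the excess regret below any fixed fraction of the minimax regret.

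## 1 Introduction

Bandit algorithms are seldom deployed with the constants that appear in their analysis. Narrower confidence intervals often reduce the regret several times over [HKM+19], and logs from earlier tasks are a natural source of information about how narrow they can be. Sharma and Suggala [SS25] formalized this practice. A learner sees $N$ tasks from an unknown distribution, chooses a hyperparameter, and uses it for $T$ rounds on a new task. They proved that empirical risk minimization (ERM) comes within $\tilde O(T\sqrt{\log Q_{\mathcal D}/N})$ of the best cumulative regret in the family, where $Q_{\mathcal D}$ is their derandomized dual complexity.

The leading factor $T$ limits what this guarantee can say. With $n$ arms, untuned UCB already has regret $\tilde O(\sqrt{nT})$, so the whole benefit of tuning lies below that level. The bound of [SS25] for UCB reaches that level when $N$ is about $T$, whereas their experiments use $N=200$ and $T=10^6$.

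Part of the difficulty is real. Suppose that greedy play works on most tasks, but locks onto a bad arm on one task in $2N$. With probability at least one half the sample contains no such task. ERM then chooses greedy play and loses order $T/N$ at deployment.

This leads to our question. *How many offline tasks are needed to compete with the best hyperparameter, up to a small fraction of the regret of an untuned algorithm?* We show that the answer depends on the horizon only logarithmically, provided that the learner may supervise the tuned algorithm while it runs.

Our contributions are as follows.

- We prove that a learner that outputs an exploration parameter for UCB needs $\Omega(\sqrt{T/n})$ tasks to get excess regret below $c\sqrt{nT}$ (Section 4).
- We construct a guard that treats any algorithm as a black box. Given a default algorithm with worst-case regret $\Lambda$, the guard makes a second-moment penalty almost free (Section 5).
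- We obtain excess regret $\tilde O(\Lambda\sqrt{L/N})$ against the best *unguarded* algorithm, where $L$ is the logarithm of the growth function of the family. Thus $\Lambda$ replaces $T$ in the bound of [SS25], at the price of one more offline run per task. We prove a matching lower bound (Section 6).
- We derive the rate $\tilde O(\sqrt{nT/N})$ for UCB, which is optimal for that family, and the rate $\tilde O(d\sqrt{T/N})$ for LinUCB with Gaussian noise (Section 7).
- We show that a shift of the task distribution by Hellinger distance $h$ costs only $\tilde O(h\Lambda)$, even in comparison with the Bayes-optimal algorithm (Sections 6 and 8).

## 2 Related Work

**Tuning bandit algorithms from offline tasks.** The closest work is [SS25]. We use its model and its idea of fixing the random coins before counting the behaviors of a family. Its sample complexity is quadratic in the range of the loss, as is that of the later application in [Rav26]. Hsu et al. [HKM+19] assume that the Bayes regret is unimodal in the parameter, and express their bound through a sub-Gaussian constant of the random regret. Policy-gradient tuning subtracts baselines to reduce variance [KMH+20, MMR20], and we borrow that device. Guo et al. [GXXZ26] use the unequal costs of too little and too much exploration to select a parameter. All of these methods return a member of the given family.

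**Monitoring and fallback.** Watching an algorithm's rewards and abandoning it when they fall short is an established idea. It appears in conservative bandits [WSLS16], regret balancing [APP20], and adaptation to misspecification [KHA21]. Random switching thresholds are classical in online algorithms [KMMO94]. Lattimore [Lat15] identified the trade-off between low regret on favored instances and high regret elsewhere, and our lower bounds use the same mechanism. Corralling [ALNS17] combines algorithms within one task, with an overhead of order at least $\sqrt T$. Our overhead is far smaller than the regret of the default. To our knowledge, the inequality that permits this, Theorem 5.1(c), is new.

**Variability of the regret.** Algorithms with small expected regret can have heavy regret tails [AMS09, FG21]. Particular policies can be designed to be more stable [WYZ26]. For tuning we need something different, since an arbitrary algorithm must be stabilized while keeping its expected regret on every task. Our statistical step is a standard combination of variance penalization [MP09] and symmetrization with a quadratic offset [LRS15].

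**Misspecified priors.** Simchowitz et al. [STK+21] show that a prior error of $\epsilon$ in total variation changes the reward of Thompson sampling by $O(T^2\epsilon)$, and that this is tight. For the Bayes-optimal policy, a direct argument bounds the loss by $2T\epsilon$. Section 8 gives a bound in Hellinger distance whose coefficient is the worst-case regret of the default.

## 3 Preliminaries

A *task* $P$ assigns to each decision $a$ a distribution of a reward and an optional observation. In every round the player makes a decision and receives a fresh draw from its distribution. The mean reward $\mu_P(a)$ lies in $[0,1]$, and the centered reward is $1$-sub-Gaussian. Let $\mu^*=\sup_a\mu_P(a)$. In a multi-armed bandit a decision is an arm. In a contextual bandit it is a map from contexts to arms. In episodic reinforcement learning it is a policy, and a round is an episode.

For a run of an algorithm $A$ with decisions $a_s$ and rewards $r_s$, define

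$$S^A_t=\sum_{s\le t}r_s,\qquad \mathrm{Reg}^A_t=\sum_{s\le t}\big(\mu^*-\mu_P(a_s)\big),\qquad M^A_t=\sum_{s\le t}\big(r_s-\mu_P(a_s)\big).$$

Then $S^A_t=t\mu^*-\mathrm{Reg}^A_t+M^A_t$, and $\mathrm{Reg}^A_t$ has increments in $[0,1]$. Fix $T\ge3$. We write $R(A;P)=\mathbb E\,\mathrm{Reg}^A_T$ and $R(A;\mathcal D)=\mathbb E_{P\sim\mathcal D}R(A;P)$. All regrets are cumulative.

Fix a class $\Pi$ of tasks and a family $\{A_\rho:\rho\in\mathcal P\}$. A *learner* receives data from $N\ge1$ independent tasks drawn from a distribution $\mathcal D'$ on $\Pi$, and outputs an algorithm $\hat A$. Its *excess regret* on a test distribution $\mathcal D$ on $\Pi$ is

$$\mathcal E(\mathcal D)=\mathbb E\,R(\hat A;\mathcal D)-\inf_{\rho}R(A_\rho;\mathcal D).$$

Unless a shift is mentioned, $\mathcal D'=\mathcal D$. We measure shift by $h(\mathcal D,\mathcal D')^2=\int(\sqrt{d\mathcal D}-\sqrt{d\mathcal D'})^2$. Our lower bounds use rewards in $[0,1]$, and hold even for learners that are told the reward distributions of their offline tasks.

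UCB($\alpha$), for $\alpha\ge0$, pulls each of the $n\ge2$ arms once. In each later round $t$ it maximizes $\hat\mu_i+\sqrt{\alpha\log t/t_i}$, where $\hat\mu_i$ is the average of the $t_i$ rewards seen from arm $i$. For rewards in $[0,1]$ and gaps $\Delta_i$, the analysis of [ACF02] gives

$$R(\mathrm{UCB}(2);P)\le C_0\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\tag{1}$$

with an absolute constant $C_0\ge1$. The letters $c,C$ denote positive absolute constants. We assume that all maps and suprema are measurable.

## 4 Impossibility of Tuning Within the Family

We first show that improving the selection rule, or its analysis, cannot remove the polynomial dependence on $T$.

**Theorem 4.1.** *Let $T\ge Cn\log T$ and $N\le\frac1{20}\sqrt{T/n}$. For every learner that outputs $\mathrm{UCB}(\hat\alpha)$, with $\hat\alpha$ possibly random, there is a distribution $\mathcal D$ on at most two $n$-armed tasks with $\mathcal E(\mathcal D)\ge c\sqrt{nT}$ relative to the UCB family.*

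Up to a logarithmic factor, this is the excess regret of ignoring the offline data. The proof, in Appendix A, formalizes the example of the introduction. A parameter that protects against a rare catastrophic task must explore heavily on common tasks with small gaps. But a catastrophe is cheap to detect while it is happening, and the next section exploits this.

## 5 Formal framework for guarded transfer

**Definition 1.** Let $0<\xi\le1$ and $\kappa\ge2\log(2T/\xi)$. An algorithm $B$ is a *$(\kappa,\xi)$-default* if, on every $P\in\Pi$, with probability at least $1-\xi$ it satisfies $\mathrm{Reg}^B_t\le\sqrt{\kappa t}$ for all $t\le T$. We write $\Lambda=\sqrt{\kappa T}$.

Standard optimistic algorithms are defaults, with $\kappa=\tilde O(n)$ for $n$ arms and $\kappa=\tilde O(d^2)$ for linear bandits in dimension $d$. Slower rates are covered too, since $\Lambda(t/T)^\beta\le\Lambda\sqrt{t/T}$ for $\beta\ge1/2$. We assume no regret bound for the algorithms being tuned.

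The guard has a tolerance parameter $K\ge1$.

> **Algorithm 1: the guard $G_K(A)$**
>
> 1. Draw $w$ uniformly from $[1,K+1]$, and set $m=\lfloor T/w^2\rfloor$.
> 2. Run $B$ for $m$ rounds. Let $\hat\mu$ be its average reward, with $\hat\mu=0$ if $m=0$.
> 3. Start $A$ with an empty history, as if for $T$ rounds. Stop it after its $t$-th round if $t\hat\mu-S^A_t>5w\Lambda$ (an *alarm*), or when no rounds remain. Let $\tau$ be the number of rounds it played.
> 4. Resume $B$ for any remaining rounds, without showing it the data of step 3.

Neither algorithm sees the other's feedback. A guarded run can therefore be assembled from two independent length-$T$ runs, by taking the first $\tau$ rounds of $A$ and the first $T-\tau$ rounds of $B$. Given these two runs and $w$, define

$$\tilde Y=\frac{S^B_T-\big(S^A_\tau+S^B_{T-\tau}\big)}{\Lambda}.$$

The *score* $Y$ is $\tilde Y$ clipped to $[-26K,26K]$. It measures how far the guarded run falls behind the default, and it is computed from observed rewards alone.

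**Theorem 5.1.** *Let $B$ be a $(\kappa,\xi)$-default with $\xi\le(KT)^{-2}$. For every algorithm $A$ and every $P\in\Pi$, the algorithm $G=G_K(A)$ satisfies:*

*(a)* $\;R(G;P)\le25K\Lambda$;

*(b)* $\;\displaystyle\Big|\,\mathbb EY-\frac{R(G;P)-R(B;P)}{\Lambda}\Big|\le\frac6K$;

*(c)* $\;\displaystyle\frac{R(G;P)}{\Lambda}+\frac{\mathbb EY^2}{320K}\le\frac{R(A;P)}{\Lambda}+\frac{\log(K+1)+56}{K}$.

*Proof Sketch.* Measure regret in units of $\Lambda$, and suppose that $A$ alone would incur regret $x$. The warm-up costs $1/w$, which averages to $\log(K+1)/K$. It is accurate enough to stop $A$ when its regret is of order $w$. If $1\ll x\le K$, then with probability of order $x/K$ the alarm comes early and saves half of $x$. The expected saving is of order $x^2/K$, and this pays for the second moment in (c). The full proof is in Appendix B. $\square$

The right side of (c) involves only the mean regret of $A$. So whenever the guarded algorithm is hard to evaluate, it is also better than $A$ by a corresponding margin.

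### 5.1 Offline records and the growth function

As in [SS25], let $\mathbf z$ denote coins that determine a length-$T$ run of every $A_\rho$ on a task $P$. These runs may be coupled in any way that gives each its correct law. A *record* $\omega$ consists of $P$, the coins $\mathbf z$, an independent run of $B$, and an independent $w$. It determines a score $Y_\rho(\omega)$ for each $\rho$. The learner needs only $w$ and the reward sequences.

For $n$ arms, $T$ rewards from each arm determine all the runs, so a record costs $(n+1)T$ pulls. For a finite family on any task, $(|\mathcal P|+1)T$ rounds suffice.

**Definition 2.** Draw $2N$ independent records with tasks from $\mathcal D'$. Each $\rho$ gives a list of $2N$ reward sequences of $A_\rho$. The *growth function* $\Gamma$ is the expected number of distinct lists as $\rho$ ranges over $\mathcal P$.

Clearly $\Gamma\le|\mathcal P|$. Suppose that $\rho$ is a scalar, and that the run on one record is piecewise constant in $\rho$ with $Q$ intervals in expectation. Then $\Gamma\le2NQ$. The bounds on $Q_{\mathcal D}$ in [SS25] are proved by counting such intervals, so they carry over.

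## 6 Sample complexity of guarded tuning

> **Algorithm 2: GuardedTuning($K$)**
>
> 1. Collect records $\omega_1,\dots,\omega_N$.
> 2. Choose $\hat\rho$ to minimize $\sum_{i=1}^N\big(Y_\rho(\omega_i)+Y_\rho(\omega_i)^2/(640K)\big)$.
> 3. Return $\hat A=G_K(A_{\hat\rho})$.

The following is our main result.

**Theorem 6.1.** *Let $K\ge1$, and let $B$ be a $(\kappa,\xi)$-default with $\xi\le(KT)^{-2}$. Consider any family with $\Gamma<\infty$ and any distributions with $h(\mathcal D,\mathcal D')\le h$. Let $L=\log(2e\Gamma/\delta)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$R(\hat A;\mathcal D)\le\inf_\rho R(A_\rho;\mathcal D)+C\Lambda\left(\frac{\log(eK)}K+K\Big(\frac LN+h^2\Big)\right).$$

*The same bound holds in expectation with $L=\log(2e\Gamma)$. In particular, suppose that $L/N+h^2\le\eta^2\le1$, and take $K=\eta^{-1}\sqrt{\log(e/\eta)}$. Then*

$$R(\hat A;\mathcal D)\le\inf_\rho R(A_\rho;\mathcal D)+C\sqrt{\kappa T}\;\eta\sqrt{\log(e/\eta)}.$$

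*Proof Sketch.* We pass from the test distribution to the offline distribution, then to the sample, and then back again. Each of the four passages costs a multiple of $Y^2/K$, plus $O(Kh^2)$ or $O(KL/N)$. The penalty in Algorithm 2 transfers all the quadratic terms to the comparator, where Theorem 5.1(c) absorbs them. The full proof is in Appendix C. $\square$

The stated choice of $K$ is at most $N$, so $\xi=(NT)^{-2}$ suffices. Without shift, $\tilde O(L/\epsilon^2)$ tasks give excess regret $\epsilon\Lambda$. By Theorem 5.1(a), the learned algorithm also has regret at most $25K\Lambda$ on every task in $\Pi$, however unlike the offline tasks it is.

**Remark 1.** Given upper bounds on $\Gamma$ and $h$, the learner can also ensure $R(\hat A;\mathcal D)\le R(B;\mathcal D)$ on the same event. It does so by returning $B$ unless the sample certifies an improvement. See the end of Appendix C.

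For $n$-armed bandits, both terms in $\eta$ are optimal up to logarithmic factors.

**Theorem 6.2.** *(a) Let $1\le J\le N\le JT/(640n)$ be integers. There is a family of $2^J$ algorithms for $n$-armed bandits such that every learner has $\mathcal E(\mathcal D)\ge c\sqrt{nTJ/N}$ for some $\mathcal D$.*

*(b) Let $640n/T\le h^2\le1$. There are a family of two algorithms and a distribution $\mathcal D'$ such that, for every $N$, every learner has $\mathcal E(\mathcal D)\ge ch\sqrt{nT}$ for some $\mathcal D$ with $h(\mathcal D,\mathcal D')\le h$.*

The proof is in Appendix D. In words, the optimal excess regret with $N$ offline tasks is the minimax regret at the shorter horizon $TJ/N$.

## 7 Tuning the exploration parameter

Consider policies that, after a fixed initialization, pull the arm of largest index and break ties in a fixed order. We call them an *affine index family* if the index of arm $i$ after $s$ pulls, at round $t$, is an affine function of $\rho\in\mathbb R^p$. Its coefficients may depend on $(i,s,t)$, the first $s$ rewards of arm $i$, and coins drawn in advance.

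UCB is such a family, with $\rho=\sqrt\alpha$. So are Gaussian Thompson sampling with a tunable posterior width, and the version of UCB with learned initial means in [SS25], which has $p=n+1$.

**Theorem 7.1.** *For every affine index family there is a learner that uses $(n+1)T$ pulls per task and, for every $\mathcal D$, has $\mathcal E(\mathcal D)=\tilde O\big(\sqrt{pnT/N}\big)$.*

The next result shows that the rate is optimal for UCB itself.

**Theorem 7.2.** *Let $u=T/(nN\log T)\ge C$, and consider any learner for the UCB family.*

*(a) For some $\mathcal D$, we have $\mathcal E(\mathcal D)\ge c\sqrt{nT/(N\log T)}$.*

*(b) For some $\mathcal D$, we have $\mathbb E\,R(\hat A;\mathcal D)\ge c\,u^{1/3}\inf_\alpha R(\mathrm{UCB}(\alpha);\mathcal D)$.*

Part (b) explains why our guarantee is additive. A regret ratio tending to one is the criterion in the impossibility theorem of [SS25]. Uniformly over $\mathcal D$, even a bounded ratio needs a number of tasks that is nearly linear in $T$.

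The table lists the number of tasks for excess regret $\epsilon\sqrt{nT}$ relative to the UCB family, for a small constant $\epsilon$.

| Method | Number of tasks |
|---|---|
| ERM, as analyzed in [SS25] | $\tilde O(T/\epsilon^2)$ suffice |
| Any rule that selects $\alpha$ (Theorem 4.1) | $\Omega(\sqrt{T/n})$ are necessary |
| Guarded tuning (Theorem 7.1) | $\mathrm{polylog}(nT/\epsilon)/\epsilon^2$ suffice |

**LinUCB.** In each round the arms receive features $x_{t,i}\in\mathbb R^d$, drawn independently across rounds from a task-dependent distribution. Assume that $\|x_{t,i}\|\le1$, $\|\theta_P\|\le1$ and $\theta_P^\top x_{t,i}\in[0,1]$. The reward is $\theta_P^\top x_{t,i}$ plus Gaussian noise whose standard deviation lies in $[\sigma_0,1/2]$. LinUCB($\alpha$) maximizes $\hat\theta^\top x+\alpha\sqrt{x^\top V^{-1}x}$, where $\hat\theta$ is the ridge estimate and $V$ is the regularized Gram matrix.

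**Theorem 7.3.** *For $\mathrm{LinUCB}(\alpha)$ with $0<\alpha_{\min}\le\alpha\le\alpha_{\max}$, there is a learner with $\mathcal E(\mathcal D)=\tilde O(d\sqrt{T/N})$ for every $\mathcal D$. The hidden factor is polylogarithmic in $N$, $T$, $1/\sigma_0$ and $\alpha_{\max}/\alpha_{\min}$.*

For comparison, the bound of [SS25], which allows general rewards, gives cumulative excess regret $\tilde O(T^{3/2}/\sqrt N)$. Theorems 7.1 and 7.3 are proved in Appendix E, and Theorem 7.2 in Appendix F.

More generally, any family described by $b$ bits has $\Gamma\le2^b$. Theorem 6.1 therefore covers finite-precision tuning of all the parameters of GP-UCB, or of a neural policy, whenever the task class has a default.

## 8 Transferring a misspecified prior

Offline data are often summarized as a prior $\mathcal D'$. The guard makes it safe to plan as though this prior were correct.

**Theorem 8.1.** *Let $h(\mathcal D,\mathcal D')\le h$ with $0<h\le1$. Let $K=h^{-1}\sqrt{\log(e/h)}$, and let $B$ be as in Theorem 5.1. If $A'$ minimizes $R(\cdot\,;\mathcal D')$ over all algorithms, then*

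$$R(G_K(A');\mathcal D)\le\inf_AR(A;\mathcal D)+C\Lambda h\sqrt{\log(e/h)},$$

*where the infimum is over all algorithms.*

*Proof.* Write $F(A;\mathcal D)=R(A;\mathcal D)-R(B;\mathcal D)$. By inequality (6) of Appendix C with $j=0$, the score of any algorithm $A$ satisfies

$$\mathbb E_{\mathcal D}Y\le\mathbb E_{\mathcal D'}\big[Y+Y^2/(1280K)\big]+CKh^2.$$

Theorem 5.1(b) and (c) then give $F(G_K(A);\mathcal D)\le F(A;\mathcal D')+\varepsilon$, where $\varepsilon=C\Lambda h\sqrt{\log(e/h)}$. The same holds with the two distributions exchanged. So for every $A$, the optimality of $A'$ gives

$$F(G_K(A');\mathcal D)\le F(A';\mathcal D')+\varepsilon\le F(G_K(A);\mathcal D')+\varepsilon\le F(A;\mathcal D)+2\varepsilon.\qquad\square$$

By Theorem 6.2(b), this rate is optimal up to logarithmic factors for $n$-armed bandits when $h^2\ge640n/T$.

## 9 Conclusion, Limitations and Future Work

The error of offline tuning can be made proportional to the regret of an untuned algorithm. Selecting a hyperparameter cannot achieve this, while selecting one and guarding it achieves the optimal rate.

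The upper and lower bounds differ by logarithmic factors, and the lower bounds are proved only in the stated ranges. The argument is specific to regret in stationary tasks, whereas [SS25] allows any bounded loss. We do not reduce the number of pulls per task. Our constants are large, and we report no experiments. It would be valuable to find a guard whose cost adapts to the default's regret on the actual task distribution, and to learn whether ordinary production logs can replace our designed records.

## A Proof of Theorem 4.1

Let $k=n-1$ and $\Delta=\frac13\sqrt{k/T}$. We use two tasks.

- In $P$, arm 1 always pays $\Delta$ and the other arms always pay $0$.
- In $P'$, arm 1 is Bernoulli$(1/2)$ and the other arms always pay $1/4$.

Call $\alpha$ *small* if $\alpha\log T<1/16$, and *large* otherwise.

*Small parameters fail on $P'$.* With probability $1/2$, the first reward of arm 1 is zero. Its index then stays below $1/4$, so it is never pulled again. Hence $R(\mathrm{UCB}(\alpha);P')\ge(T-1)/8$.

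*Large parameters fail on $P$.* Suppose that arm 1 is pulled more than $0.9T$ times. At its last pull we have $t>0.9T>n$ and $t_1\ge0.8T$, and some other arm $j$ has $t_j\le0.1T/k$. Since $\log t\ge\frac12\log T$, the choice of arm 1 implies

$$\Delta\ge\sqrt{\alpha\log t}\,\big(t_j^{-1/2}-t_1^{-1/2}\big)\ge\frac{\sqrt{10k}-\sqrt{1.25}}{\sqrt{32T}}>\frac13\sqrt{\frac kT}.$$

This is a contradiction, so the regret is at least $0.1T\Delta=\sqrt{kT}/30$. In contrast, UCB(0) has regret $k\Delta\le\sqrt{kT}/60$.

Now consider the learner's output on the sample $(P,\dots,P)$. Every output belongs to the family, so it has nonnegative excess regret under every distribution. If the output is large with probability at least $1/2$, then $\mathcal E\ge\sqrt{kT}/120$ for the point mass at $P$.

Otherwise, let $\mathcal D$ put mass $\beta=1/(2N)$ on $P'$ and the rest on $P$. The sample is $(P,\dots,P)$ with probability at least $1/2$, so the output is small with probability at least $1/4$. By (1), a small parameter is worse than $\alpha=2$ on $\mathcal D$ by at least

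$$\beta\Big(\frac{T-1}8-4C_0k\log T\Big)-T\Delta\ge\frac{\beta T}{10}-\frac{\sqrt{kT}}3\ge\frac23\sqrt{kT}.$$

The two inequalities use $T\ge Cn\log T$ and $N\le\sqrt{T/n}/20$, respectively. Thus $\mathcal E(\mathcal D)\ge\sqrt{kT}/6$. $\square$

## B Proof of Theorem 5.1

Build the guarded run from independent runs of $A$ and $B$. Put

$$x=\frac{\mathrm{Reg}^A_T}\Lambda,\qquad v=\frac{\mathrm{Reg}^G_T}\Lambda=\frac{\mathrm{Reg}^A_\tau+\mathrm{Reg}^B_{T-\tau}}\Lambda.$$

Let $\Omega_0$ be the event that $\mathrm{Reg}^B_t$, $|M^B_t|$ and $|M^A_t|$ are all at most $\sqrt{\kappa t}$ for every $t\le T$. The sub-Gaussian martingale bound gives $\Pr(|M_t|>\sqrt{\kappa t})\le2e^{-\kappa/2}\le\xi/T$ for either run. Hence $\Pr(\Omega_0^c)\le3\xi$. The two runs, and therefore $\Omega_0$ and $x$, are independent of $w$. Note also that $\kappa\ge1$ and $\Lambda\ge1$.

**Step 1: a pathwise bound on $\Omega_0$.** If $m\ge1$, then $m\ge T/(2w^2)$, and so

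$$|\hat\mu-\mu^*|\le2\sqrt{\kappa/m}\le3w\Lambda/T.$$

If $m=0$, then $w>\sqrt T$, and $|\hat\mu-\mu^*|\le1\le w\Lambda/T$. In both cases, for all $0\le t\le T$,

$$\big|(t\hat\mu-S^A_t)-\mathrm{Reg}^A_t\big|\le t|\hat\mu-\mu^*|+|M^A_t|\le4w\Lambda.\tag{2}$$

If $\tau\ge1$, there was no alarm at time $\tau-1$. So (2) gives $\mathrm{Reg}^A_\tau\le9w\Lambda+1\le10w\Lambda$. This bound is trivial when $\tau=0$. By monotonicity we also have $\mathrm{Reg}^A_\tau\le x\Lambda$.

If there is no alarm, $B$ plays $m$ rounds and incurs regret at most $\sqrt{\kappa m}\le\Lambda/w$. If there is an alarm, $B$ incurs regret at most $\Lambda$, and (2) shows that $x>w$. Therefore

$$v\le\min\{x,10w\}+\frac1w+\mathbf 1\{w<x\}\qquad\text{on }\Omega_0.\tag{3}$$

In particular, $v\le10(K+1)+2\le22K$ on $\Omega_0$. Since $v\le T$ always, $\mathbb E[v;\Omega_0^c]\le3\xi T\le3/K$. This proves (a).

**Step 2: averaging over the threshold.** Fix two runs in $\Omega_0$, and let $\bar x=\min\{x,20(K+1)\}$. When $w\le\bar x/20$, we have $\min\{x,10w\}\le\bar x/2\le x-\bar x/2$. This event has probability at least $(\bar x/20-1)/K$. Hence

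$$\mathbb E_w\min\{x,10w\}\le x-\frac{\bar x^2/40-\bar x/2}K.$$

Moreover, $\mathbb E_w[1/w]=\log(K+1)/K$ and $\Pr_w(w<x)\le\bar x/K$. By (3), $0\le v\le\bar x+2$, so $v^2\le2\bar x^2+8$. Adding these estimates gives

$$\mathbb E_w\Big[v+\frac{v^2}{160K}\Big]\le x+\frac{\log(K+1)+\frac32\bar x-\frac1{80}\bar x^2+\frac1{20}}K\le x+\frac{\log(K+1)+46}K,\tag{4}$$

because $\frac32\bar x-\frac1{80}\bar x^2\le45$.

**Step 3: from regret to the score.** We have

$$\Lambda\tilde Y=\mathrm{Reg}^G_T-\mathrm{Reg}^B_T+M^B_T-M^G_T,\qquad M^G_T=M^A_\tau+M^B_{T-\tau}.$$

The variables $M^B_T$ and $M^G_T$ are martingale sums with mean zero and second moment at most $T$. Thus $\mathbb E\tilde Y=(R(G;P)-R(B;P))/\Lambda$, and $\|\tilde Y\|_2\le T+2\sqrt T\le3T$.

On $\Omega_0$ we have $|\tilde Y|\le v+4\le26K$, so no clipping occurs. By Cauchy–Schwarz,

$$|\mathbb EY-\mathbb E\tilde Y|\le\mathbb E[|\tilde Y|;\Omega_0^c]\le3T\sqrt{3\xi}\le6/K.$$

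This proves (b).

Finally, $Y^2\le2v^2+32$ on $\Omega_0$, and $\mathbb E[Y^2;\Omega_0^c]\le3\xi(26K)^2\le2028$. Therefore

$$\mathbb Ev+\frac{\mathbb EY^2}{320K}\le\mathbb E\Big[v+\frac{v^2}{160K};\Omega_0\Big]+\frac3K+\frac{2060}{320K}.$$

The last two terms sum to less than $10/K$. Inequality (4) and $x\ge0$ now give (c). $\square$

## C Proof of Theorem 6.1

Write $\mathbb E_{\mathcal D}$ and $\mathbb E_{\mathcal D'}$ for expectations over a record whose task has the indicated law. Write $\mathbb E_N$ for the average over the offline records. A record includes its task, and its other components have the same conditional law in both cases. So the two laws of a record are at Hellinger distance at most $h$.

**Lemma C.1.** *Let $\lambda>0$.*

*(i) Every bounded function $f$ satisfies*

$$\mathbb E_{\mathcal D}[f-\lambda f^2]\le\mathbb E_{\mathcal D'}[f+\lambda f^2]+\frac{h^2}{2\lambda}.$$

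*(ii) Let $\mathcal F$ be a uniformly bounded class with at most $\Gamma$ distinct restrictions, in expectation, to $2N$ independent offline records. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathbb E_{\mathcal D'}[f-\lambda f^2]\le\mathbb E_N[f+\lambda f^2]+\frac{\log(\Gamma/\delta)}{\lambda N}.$$

*Each statement also holds with its two averages exchanged.*

*Proof.* (i) Let $q,q'$ be densities of the two laws with respect to a common measure. Pointwise,

$$f\cdot(q-q')=f\cdot(\sqrt q+\sqrt{q'})(\sqrt q-\sqrt{q'})\le\lambda f^2(q+q')+\frac{(\sqrt q-\sqrt{q'})^2}{2\lambda}.$$

Integrating proves the claim, and the argument is symmetric in the two laws.

(ii) Take an independent sample $\omega'_1,\dots,\omega'_N$, and set

$$Z=\sup_{f\in\mathcal F}\sum_{i=1}^N\Big[\lambda\big(f(\omega_i')-f(\omega_i)\big)-\lambda^2\big(f(\omega_i')^2+f(\omega_i)^2\big)\Big].$$

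Swapping each pair $(\omega_i,\omega_i')$ independently with probability $1/2$ preserves the law of $Z$. Condition on the $2N$ records. For a fixed $f$, the exponential of the sum has mean at most one over the swaps, because $\cosh(\lambda(s-t))\le e^{\lambda^2(s^2+t^2)}$. Summing over the distinct restrictions gives $\mathbb Ee^Z\le\Gamma$.

Let $W=\sup_f\big(\mathbb E_{\mathcal D'}[f-\lambda f^2]-\mathbb E_N[f+\lambda f^2]\big)$. Then $\lambda NW\le\mathbb E[Z\mid\omega_1,\dots,\omega_N]$. Jensen's inequality gives $\mathbb Ee^{\lambda NW}\le\Gamma$, and Markov's inequality proves the claim. Applying it to $-\mathcal F$ gives the exchanged statement. $\square$

*Proof of the theorem.* Set

$$\gamma=\frac1{1280K},\qquad\lambda=\frac\gamma8,\qquad\phi_j(y)=y+j\gamma y^2.$$

Algorithm 2 minimizes $\mathbb E_N\phi_2(Y_\rho)$. This objective almost surely takes finitely many values, so a minimizer exists.

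For $j\in\{0,1,2,3\}$ and a score $Y$, let $f=\phi_{j+1/2}(Y)$. Since $|Y|\le26K$, we have $|f|\le2|Y|$, and hence $\lambda f^2\le\gamma Y^2/2$. It follows that

$$\phi_j(Y)\le f-\lambda f^2,\qquad f+\lambda f^2\le\phi_{j+1}(Y).\tag{5}$$

By Lemma C.1(i),

$$\mathbb E_{\mathcal D}\,\phi_j(Y)\le\mathbb E_{\mathcal D'}\,\phi_{j+1}(Y)+a,\qquad a=\frac{h^2}{2\lambda},\tag{6}$$

and likewise with $\mathcal D$ and $\mathcal D'$ exchanged.

On a fixed record, $Y_\rho$ depends on $\rho$ only through the reward sequence of $A_\rho$. So Lemma C.1(ii) applies to the class $\{\phi_{3/2}(Y_\rho)\}$, and its exchanged form applies to $\{\phi_{5/2}(Y_\rho)\}$. Use each with failure probability $\delta/2$, and let $b=\log(2\Gamma/\delta)/(\lambda N)$. By (5) and (6), with probability at least $1-\delta$, every $\rho$ satisfies

$$\begin{aligned}
\mathbb E_{\mathcal D}Y_{\hat\rho}&\le\mathbb E_{\mathcal D'}\phi_1(Y_{\hat\rho})+a\\
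&\le\mathbb E_N\phi_2(Y_{\hat\rho})+a+b\\
&\le\mathbb E_N\phi_2(Y_\rho)+a+b\\
&\le\mathbb E_{\mathcal D'}\phi_3(Y_\rho)+a+2b\\
&\le\mathbb E_{\mathcal D}\,\phi_4(Y_\rho)+2a+2b.
\end{aligned}\tag{7}$$

Now $\phi_4(y)=y+y^2/(320K)$. Averaging Theorem 5.1(b) and (c) over $P\sim\mathcal D$ gives

$$\mathbb E_{\mathcal D}\,\phi_4(Y_\rho)\le\frac{R(A_\rho;\mathcal D)-R(B;\mathcal D)}\Lambda+\frac{\log(K+1)+62}K.$$

Part (b) also gives

$$\mathbb E_{\mathcal D}Y_{\hat\rho}\ge\frac{R(\hat A;\mathcal D)-R(B;\mathcal D)}\Lambda-\frac6K.$$

Substituting both into (7), we obtain

$$\frac{R(\hat A;\mathcal D)-R(A_\rho;\mathcal D)}\Lambda\le\frac{\log(K+1)+68}K+2a+2b.$$

Since $1/\lambda=10240K$, this is the first claim. For fixed $K$ the algorithm does not depend on $\delta$, so integrating the tail bound gives the claim in expectation. The stated choice of $K$ has $K\ge1$ and $\log(eK)\le C\log(e/\eta)$, which gives the last claim. $\square$

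*Proof of Remark 1.* Let $U=\mathbb E_N\phi_2(Y_{\hat\rho})+a+b+6/K$, computed with the given bounds on $\Gamma$ and $h$. Return $B$ if $U>0$, and $G_K(A_{\hat\rho})$ otherwise. By the first two lines of (7), the output has regret at most $R(B;\mathcal D)+\Lambda\min\{0,U\}$. The remaining lines bound $R(B;\mathcal D)+\Lambda U$ by the right side of the theorem. $\square$

## D Proof of Theorem 6.2

Let $k=n-1$ and $0<\Delta\le1/4$. Let $\nu$ be a distribution on $[0,1]$ with mean $1/2$. In the task $P_0^\nu$, arm 1 has law $\nu$ and all other arms are Bernoulli$(1/2-\Delta)$. For $2\le i\le n$, the task $P_i^\nu$ differs only in that arm $i$ is Bernoulli$(1/2+\Delta)$. For an algorithm $A$, put

$$r_0=R(A;P_0^\nu),\qquad r_1=\frac1k\sum_{i=2}^nR(A;P_i^\nu).$$

The following is the usual change-of-measure argument.

**Lemma D.1.** *If $\Delta^2T\ge1$, then every randomized algorithm has $r_0\ge k/(50\Delta)$ or $r_1\ge\Delta T/2$.*

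*Proof.* Let $T_i$ be the number of pulls of arm $i$, and let $\mathbb E_i$ refer to $P_i^\nu$. Suppose that $r_0<k/(50\Delta)$. Then the average of $\mathbb E_0T_i$ over $i\ge2$ is less than $1/(50\Delta^2)$.

The KL divergence between the two Bernoulli laws is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the chain rule and Pinsker's inequality,

$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{8\Delta^2\,\mathbb E_0T_i}.$$

By concavity, the average of the right side is at most $T/50+2T/5<T/2$. In $P_i^\nu$, every arm other than $i$ has gap at least $\Delta$. Hence $r_1\ge\Delta T/2$. $\square$

**Part (a).** Set $\beta=J/(2N)$ and $\Delta^2=20k/(\beta T)$. The hypotheses give $\beta\le1/2$, $\Delta\le1/4$ and $\Delta^2T\ge1$. Note that $\beta\Delta T=20k/\Delta$.

*The distributions.* For $j\in[J]$, let $\nu_j$ be uniform on the two points $\frac12\pm\frac j{2J}$. One pull of arm 1 then reveals the *type* $j$. For $s\in\{0,1\}^J$, the distribution $\mathcal D_s$ draws a uniform type $j$ and proceeds as follows.

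- If $s_j=0$, the task is $P_0^{\nu_j}$.
- If $s_j=1$, the task is $P_0^{\nu_j}$ with probability $1-\beta$. Otherwise it is $P_i^{\nu_j}$ for a uniform $i\ge2$.

We draw the bits $s_j$ independently, each equal to one with probability $q=1/1000$.

*The family.* Let $\ell=\lceil1/\Delta\rceil\le5/(4\Delta)$. Algorithm $A_s$ pulls arm 1 and reads the type $j$. If $s_j=0$, it stays on arm 1. If $s_j=1$, it visits arms $2,\dots,n$ in turn, and leaves each one when its zeros outnumber its ones by $\ell$. After leaving all of them, it returns to arm 1.

By Wald's identity, an arm of mean $1/2-\Delta$ receives at most $\ell/(2\Delta)$ pulls in expectation, and so contributes regret at most $\ell$. By the gambler's ruin formula, an arm of mean $1/2+\Delta$ is left with probability at most $\big(\frac{1-2\Delta}{1+2\Delta}\big)^\ell\le e^{-4}$. Conditional on a type with $s_j=1$, the regret of $A_s$ is therefore at most

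$$k\ell+\Delta+e^{-4}\beta\Delta T\le2k/\Delta.$$

Conditional on a type with $s_j=0$, it is zero. Thus

$$\mathbb E_sR(A_s;\mathcal D_s)\le\frac k{500\Delta}.\tag{8}$$

*The learner.* Fix $j$ and all bits other than $s_j$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the offline tasks when $s_j=0$ and $s_j=1$. Their total variation distance is at most $N\beta/J=1/2$. So their common part $\mathbb P_0\wedge\mathbb P_1$ has mass at least $1/2$.

Given the offline tasks, the learner's output is a randomized algorithm. Let $r_0,r_1$ be its regrets for $\nu=\nu_j$. Averaged over $s_j$, its expected regret on test tasks of type $j$ is at least

$$\int\big((1-q)r_0+q\beta r_1\big)\,d(\mathbb P_0\wedge\mathbb P_1)\ge\frac12\min\Big\{\frac{(1-q)k}{50\Delta},\frac{q\beta\Delta T}2\Big\}=\frac k{200\Delta},$$

by Lemma D.1. Average over $j$ and the other bits, and subtract (8). Some $s$ then satisfies

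$$\mathcal E(\mathcal D_s)\ge\frac{3k}{1000\Delta}=\frac3{1000}\sqrt{\frac{\beta kT}{20}}.\tag{9}$$

This proves (a).

**Part (b).** Use the same construction with $J=1$ and $\beta=h^2/2$, but always draw the offline tasks from $\mathcal D'=\mathcal D_0$. The conditions on $\Delta$ hold because $640n/T\le h^2\le1$. Also,

$$h(\mathcal D_0,\mathcal D_1)^2=2-2\sqrt{1-\beta}\le2\beta=h^2.$$

Now $\mathbb P_0=\mathbb P_1$ for every $N$, so (9) follows as before. $\square$

## E Proofs of Theorems 7.1 and 7.3

Take $\xi=(NT)^{-2}$ and $h=0$. In each case we give a default and an upper bound $L$ on $\log(2e\Gamma)$. If $L\le N$, we apply Theorem 6.1 with $\eta=\sqrt{L/N}$. Otherwise we return the default, whose regret is at most $\Lambda+\xi T\le2\Lambda\sqrt{L/N}$.

**Theorem 7.1.** Let $B$ pull each arm once and then run UCB with bonus $\sqrt{2\log(2nT/\xi)/s}$ after $s$ pulls. With probability at least $1-\xi$, every empirical mean is within its bonus of the true mean at all times. Each pull after an arm's first then costs at most twice the bonus. By Cauchy–Schwarz,

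$$\mathrm{Reg}^B_t\le\min\{n,t\}+4\sqrt{2nt\log(2nT/\xi)}\qquad\text{for all }t\le T.$$

So $B$ is a default with $\kappa=O(n\log(nNT))$.

Let $\mathbf z$ consist of $T$ rewards from each arm, read in order as that arm is pulled, together with the policy's coins. A comparison of two indices is specified by two arms, their two pull counts, and the round. On $2N$ records, all runs are therefore determined by the signs of at most $H=2Nn^2T^3$ affine functions of $\rho$.

An arrangement of $H$ hyperplanes in $\mathbb R^p$ has at most $\sum_{j\le p}2^j\binom Hj\le(2H+1)^p$ faces. Hence $L=O(p\log(nNT))$, and the theorem follows. $\square$

**Theorem 7.3.** Let $B$ be the OFUL algorithm. Under our norm and noise assumptions, [APS11] shows that with probability at least $1-\xi/2$, its regret on the realized contexts is $O(d\sqrt t\log(T/\xi))$ simultaneously for all $t\le T$. This regret differs from $\mathrm{Reg}^B_t$ by a martingale with increments bounded by one. Azuma's inequality and a union bound show that $B$ is a default with $\kappa=O(d^2\log^2(NT))$.

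We next reduce the family to a grid. Let $\zeta\ge0$. If we multiply both $\alpha$ and all rewards by $1+\zeta$, then every LinUCB index is multiplied by $1+\zeta$. So LinUCB($\alpha$) on the original task chooses the same arms as LinUCB($(1+\zeta)\alpha$) on the rescaled task. For $|\mu|\le1$ and $\sigma\ge\sigma_0$,

$$\mathrm{KL}\Big(\mathcal N\big((1+\zeta)\mu,(1+\zeta)^2\sigma^2\big)\,\Big\|\,\mathcal N(\mu,\sigma^2)\Big)\le\zeta^2+\frac{\zeta^2}{2\sigma^2}\le\frac{2\zeta^2}{\sigma_0^2}.$$

Compare the laws of the contexts and arms under the parameters $\alpha$ and $(1+\zeta)\alpha$, both on the original task. By the chain rule and Pinsker's inequality, they are within total variation distance $\zeta\sqrt T/\sigma_0$. The two regrets therefore differ by at most $\zeta T^{3/2}/\sigma_0$.

It follows that a geometric grid $\mathcal P_0$ with ratio $1+\sigma_0/(NT^{3/2})$ loses at most $1/N$ against the whole interval. Its size is

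$$|\mathcal P_0|=O\big(1+NT^{3/2}\sigma_0^{-1}\log(\alpha_{\max}/\alpha_{\min})\big).$$

Applying Theorem 6.1 with $\Gamma\le|\mathcal P_0|$ proves the bound.

A record can be collected by logging uniformly random arms and replaying every grid point on that log [LCLW11]. Each algorithm accepts each logged round with probability $1/n$, and its first $T$ accepted rounds form an exact run. A Chernoff bound and a union bound give an expected log length of $O(n(T+\log|\mathcal P_0|))$. $\square$

## F Proof of Theorem 7.2

Use the tasks of Appendix D with $\nu$ the point mass at $1/2$. Let $\mathcal D_0$ be the point mass at $P_0^\nu$. Let $\mathcal D_1$ put mass $1-1/(2N)$ on $P_0^\nu$ and spread the rest evenly over $P_2^\nu,\dots,P_n^\nu$.

On $P_0^\nu$, UCB(0) never pulls an arm $i\ge2$ again once its zeros outnumber its ones. This takes $1/(2\Delta)$ pulls in expectation. Together with (1), this gives

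$$\inf_\alpha R(\mathrm{UCB}(\alpha);\mathcal D_0)\le\frac k2,\qquad\inf_\alpha R(\mathrm{UCB}(\alpha);\mathcal D_1)\le\frac{C_0k\log T}\Delta.\tag{10}$$

The sample $(P_0^\nu,\dots,P_0^\nu)$ has probability one under $\mathcal D_0$ and probability at least $1/2$ under $\mathcal D_1$. Apply Lemma D.1 to the learner's output on this sample. We obtain

$$\mathbb E\,R(\hat A;\mathcal D_0)\ge\frac k{50\Delta}\qquad\text{or}\qquad\mathbb E\,R(\hat A;\mathcal D_1)\ge\frac{\Delta T}{8N}\ge\frac{\Delta uk\log T}8.\tag{11}$$

Both choices of $\Delta$ below satisfy $\Delta\le1/50$ and $\Delta^2T\ge T/u\ge1$ when $u\ge C$, so the lemma applies.

For (a), take $\Delta^2=16C_0/u$. In either case of (11), subtracting the corresponding bound in (10) leaves at least $k/(100\Delta)\ge cn\sqrt u$. This is the claimed bound.

For (b), take $\Delta=u^{-1/3}$. The ratio of (11) to (10) is at least $u^{1/3}/25$ in the first case, and at least $u^{1/3}/(8C_0)$ in the second. $\square$
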